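# On the Sample Cost of Optimizer Geometry in Imbalanced Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a hidden group of mass $\psi$ takes at least order $1/\psi$ samples. We ask which optimizers achieve this order from gradients of the aggregate loss alone. The setting is linear regression with noisy labels, a fixed batch size and small steps. SGD needs $O(1/\psi)$ samples on every problem. We prove that a bounded descent method with fading memory needs $\Omega(1/\psi^2)$ samples, under every step-size schedule, whenever its idealized vector field increases the dimension spanned by the majority gradients. For Gaussian data, this applies to sign descent, spectral descent, Adam and a regularized Muon for almost every majority span. In dimension at least three, a continuous geometry that avoids the barrier on all problems must be a scalar rescaling of one fixed linear preconditioner. Among norms, only the Euclidean ones can avoid it.

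## 1 Introduction

Rare groups are often unlabeled. They then cannot be resampled or reweighted, and the optimizer is one of the few remaining levers. In several models, Adam-type and Muon-type updates learn rare classes faster than gradient descent (Kunstner et al., 2024; Kunstner and Bach, 2025; Vasudeva et al., 2025).

Following Bachoc et al. (2025), Lezane et al. (2026) ask whether this advantage extends to an arbitrary hidden minority of amplitude $\psi$. They replace each optimizer by a vector field and bound the time at which its flow enters a zone where some minority may be favored. Their bounds are $O(\psi^{-2})$ for gradient descent and $O(\psi^{-1})$ for sign and spectral descent. They leave open the treatment of actual optimizers, a sharper marker of minority learning, and a structural explanation of the differences between methods. We address these three questions in a linear model with label noise, where the two exponents turn out to be exchanged.

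**Counting samples.** We count the minibatch steps needed to learn the true minority under the best schedule. No choice of clock is involved. Momentum and second-moment estimates are part of the algorithms studied.

**Noise leakage.** The mechanism can be outlined as follows. Majority gradients lie in a subspace $S$. SGD keeps their noise in $S$, where the majority loss corrects it. A nonlinear update may spread this noise over more than $\dim S$ directions, and the majority cannot correct all of them. The parameters then diffuse along directions that only the minority sees. Over $T$ steps of size $\eta$, the diffusion has size $\eta\sqrt T$, while the minority pulls by at most $\eta\psi T$. The pull prevails only when $T\gtrsim\psi^{-2}$.

**Main results.** Theorem 4.1 proves this barrier for a general class of optimizers, sub-Gaussian features, and small steps with no regularity in time. Its geometric condition involves only the response of the optimizer to a constant gradient, which is the idealization used by Lezane et al. For steepest descent, the condition holds unless $S$ is the range of a norm-one projection for the dual norm. Theorem 4.2 shows that this exception is real and that the exponent $2$ is attained. Theorem 4.3 shows that avoiding the barrier on all problems forces a fixed linear geometry.

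**Closest work.** Wilson et al. (2017) observed that adaptive methods leave the span of the data. Xiao et al. (2025) identified how signSGD reshapes gradient noise, for Gaussian features with spectrum bounded away from zero. Kim et al. (2026) derived scaling laws from this effect. Chen et al. (2026) give a two-task example where frequent batches harm the rare task under signSGD but not under Muon. Li et al. (2022) and Li et al. (2025) describe the slow motion of SGD and Adam along minimizers, and our slow coordinate is a linear version of theirs. To our knowledge, the general lower bound in $\psi$, its geometric criterion and the resulting classification are new.

## 2 A model of imbalance with noisy labels

**Two groups.** A sample belongs to the minority ($G=0$) with probability $\psi$, and otherwise to the majority ($G=1$). Its features $x\in\mathbb R^d$ have a sub-Gaussian law depending on $G$. They may, for instance, be those of a linearized network on a finite set of inputs. The label is $\langle x,\theta_\star\rangle+\zeta$, with $\zeta\sim N(0,1)$ independent. The group is not observed.

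Set $H_G=\mathbb E[xx^\top\mid G]$ and assume $H_0+H_1\succ0$. A group is *Gaussian* if its features have law $N(0,H_G)$. Write
$$S=\operatorname{range}H_1,\qquad s=\dim S\in\{1,\dots,d-1\},\qquad K=S^\perp .$$
Only the minority constrains the directions in $K$. We write $e=\theta-\theta_\star$, denote by $y$ its orthogonal projection on $S$, and use $|\cdot|$ for the Euclidean norm.

**The loss.** The residual is $r=\langle x,e\rangle-\zeta$. We use the Huber loss $\rho$ with any fixed threshold $\Lambda>0$, so $\rho'(r)=\max(-\Lambda,\min(r,\Lambda))$. Up to a constant,
$$L=(1-\psi)R_1+\psi R_0,\qquad R_G(e)=\mathbb E[\rho(r)-\rho(\zeta)\mid G].$$
Each $R_G$ is smooth and convex, with bounded gradient and Hessian. The risk $R_1$ depends only on $y$, its Hessian at $0$ is a positive multiple of $H_1$, and $R_1(y)\asymp\min(|y|^2,|y|)$. The same holds for $R_0$ on the range of $H_0$.

**Initialization.** We start from a fixed $e_0\in K\setminus\{0\}$, so the majority is fitted and the minority is not. Then $0<|\nabla L|=O(\psi)$. Training thus starts inside the minority aware zone of Lezane et al. for an amplitude of order $\psi$, and we study what happens after entry.

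The constants $c,C>0$ may depend on the feature laws, $\Lambda$, $e_0$, the batch size and the optimizer. They never depend on $\psi$, the horizon or the schedule.

## 3 Learning process and noise leakage

### 3.1 Optimizers and their idealizations

Step $k$ draws $B$ fresh samples and computes $g_k=\frac1B\sum_i\rho'(r_i)x_i$ at $\theta_k$. Then
$$\theta_{k+1}=\theta_k-\eta_ku_k,\qquad u_k=U(g_k,g_{k-1},\dots,g_0,0,0,\dots),$$
where the schedule $\eta_k\ge0$ is deterministic. It may depend on $\psi$ and on the problem.

**Assumption 3.1 (Update rule).** The map $U$ is Borel, bounded and odd. Either it depends only on its first argument, or, for some $q\in(0,1)$,
$$|U(g_0,g_1,\dots)-U(g_0',g_1',\dots)|\le C\sum_{j\ge0}q^j|g_j-g_j'| .$$

The *idealization* of $U$ is its response to a constant gradient,
$$F(g)=\lim_{p\to\infty}U(\underbrace{g,\dots,g}_{p},0,0,\dots).$$
The following rules satisfy Assumption 3.1.

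**Steepest descent.** For a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, take $u_k=J(g_k)$ with $J(g)\in\arg\max_{\|v\|\le1}\langle g,v\rangle$. Ties are broken by any odd Borel rule invariant under positive scaling. Here $F=J$. The $\ell_\infty$ norm gives sign descent and the spectral norm gives spectral descent.

**Adam** (Kingma and Ba, 2015). Coordinatewise, with $\lambda>0$, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$,
$$u_k=\frac{m_k}{\sqrt{v_k}+\lambda},\qquad m_k=(1-\beta_1)\sum_j\beta_1^jg_{k-j},\qquad v_k=(1-\beta_2)\sum_j\beta_2^jg_{k-j}^2 .$$
Cauchy–Schwarz gives boundedness. The Lipschitz bound follows because $\sqrt{v_k}$ is a weighted $\ell_2$ norm of the history. Bias correction is taken in the form that multiplies $\eta_k$. Here $F(g)_i=g_i/(|g_i|+\lambda)$.

**Muon** (Jordan et al., 2024). For matrix parameters we use the regularized polar factor $u_k=m_k(m_k^\top m_k+\lambda^2I)^{-1/2}$, with $m_k$ as above and any $\lambda>0$. Here $F$ is the gradient of the convex function $g\mapsto\operatorname{tr}(g^\top g+\lambda^2I)^{1/2}$.

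We also require the optimizer to work on the majority alone. Let $h(y)=\lim_k\mathbb Eu_k$ when all samples come from the majority and the error is frozen at $y\in S$.

**Assumption 3.2 (Descent on the majority).** For all $y\in S$, $\ \langle\nabla R_1(y),h(y)\rangle\ge c\min(|y|^2,1)$.

**Proposition 3.1.** *Assumption 3.2 holds in the following cases.*

1. *The majority is Gaussian, $B$ is arbitrary, and the optimizer is Adam, Muon or steepest descent in any norm.*
2. *The majority law is arbitrary, $B$ is large enough, and the optimizer is steepest descent in any norm.*

### 3.2 Leaking optimizers

**Definition 3.1 (Leak).** Let $g^\circ$ be the gradient of a majority batch at $\theta_\star$. Let $W$ be the smallest linear subspace that contains $F(g^\circ)$ almost surely. The optimizer *leaks* if $\dim W>s$.

A subspace is *1-complemented* for a norm if it is the range of a linear projection of norm one.

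**Proposition 3.2.** *Assume that the majority is Gaussian or that $B\ge s$.*

1. *Steepest descent leaks whenever $S$ is not 1-complemented for $\|\cdot\|_*$. The same holds for Adam with the $\ell_1$ norm and for Muon with the nuclear norm.*
2. *Let $2\le s<d$. Almost every $S$ fails to be 1-complemented for $\ell_1$. The same holds for the nuclear norm on $n_1\times n_2$ matrices, if $n_1\ge n_2\ge2$ and $n_1\ge3$.*

## 4 Learning time and optimal geometries

**Definition 4.1 (Learning time).** Fix $\varepsilon,\bar\eta>0$. The learning time $T_{\rm learn}$ is the least $T$ such that some schedule in $[0,\bar\eta]$ gives $\mathbb P(|e_T|\le\varepsilon)\ge1/2$.

Among $o(1/\psi)$ samples there is, with high probability, no minority sample. Hence no method can locate an unknown $\theta_\star$ in $o(1/\psi)$ steps.

**Theorem 4.1 (Quadratic barrier).** *Suppose that Assumptions 3.1 and 3.2 hold and that the optimizer leaks. For every $\delta>0$ there are $\varepsilon,c_0>0$ with the following property. If $\psi\le c_0$ and $T\le c_0/\psi^2$, then every schedule in $[0,c_0]$ satisfies*
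$$\mathbb P(|\theta_T-\theta_\star|\le\varepsilon)\le\delta .$$
*In particular, $T_{\rm learn}=\Omega(\psi^{-2})$ for all sufficiently small fixed $\varepsilon$ and $\bar\eta$.*

**Theorem 4.2 (Upper bounds).** *Fix any $\varepsilon,\bar\eta>0$. A constant step gives $T_{\rm learn}=O(\psi^{-1})$ in each of these cases.*

1. *SGD with a fixed positive definite preconditioner, for any features and any $B$.*
2. *Steepest descent in a Euclidean norm with $B=1$, for any features.*
3. *Steepest descent with $B=1$ and Gaussian groups, if a projection $Q$ of norm one for $\|\cdot\|_*$ has range $S$ and kernel $\operatorname{range}H_0$. Ties on $S$ are broken by using $Q^\top J$, which is also a steepest direction there.*

*Moreover:*

4. *Sign descent with $B=1$ has $T_{\rm learn}=O(\psi^{-2})$ for Gaussian groups with $K=\mathbb Rz$ and $H_0=zz^\top$, $|z|=1$.*

Case 3 shows that the criterion of Proposition 3.2 is sharp. Case 4 shows that the exponent in Theorem 4.1 cannot be raised.

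**Theorem 4.3 (Rigidity).** *Let $d\ge3$. Suppose that Assumption 3.1 holds, and that Assumption 3.2 holds for every Gaussian majority. Suppose also that $F$ is continuous away from $0$, with $\langle g,F(g)\rangle>0$ for $g\neq0$. Then one of the following holds.*

- *(a) $F(g)=\gamma(g)Mg$ for a fixed invertible matrix $M$ and a positive scalar function $\gamma$.*
- *(b) There is a nonempty open set of lines or planes $S$ such that the conclusion of Theorem 4.1 holds for every Gaussian majority spanning $S$ and every minority.*

*For steepest descent in a non-Euclidean norm, (b) holds without any continuity assumption.*

| Dynamics | Entry time of the flow (Lezane et al.) | Learning time |
|---|---|---|
| SGD | $O(\psi^{-2})$ | $O(\psi^{-1})$ for every $S$ |
| Sign descent, Adam | $O(\psi^{-1})$ | $\Omega(\psi^{-2})$ for almost every $S$ |
| Spectral descent, Muon | $O(\psi^{-1})$ | $\Omega(\psi^{-2})$ for almost every $S$ |

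*Table 1: Gaussian majority, with dimensions as in Proposition 3.2. The columns measure different quantities and do not contradict each other.*

**Corollary 4.4 (Sign and spectral descent are incomparable).** *Consider $n\times n$ matrices with $n\ge3$, $B=1$, and Gaussian groups with $\operatorname{range}H_0=K$. Break ties as in Theorem 4.2 where it applies.*

- *If $S=\{\Theta:\Theta_{11}=0\}$, sign descent needs $O(\psi^{-1})$ steps and spectral descent needs $\Omega(\psi^{-2})$.*
- *If $S=\{\Theta:\Theta v=0\}$, where the unit vector $v$ has no zero entry, the roles are reversed.*

## A Auxiliary results and comments

### A.1 General comments

The scope of the results is as follows.

- The batch size and the memory of the optimizer are fixed as $\psi\to0$. The barrier therefore concerns groups absent from most batches, and is compatible with the known full-batch advantages of normalization.
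- Assumption 3.2 is verified only in the cases of Proposition 3.1. For other rules, including the Newton–Schulz implementation of Muon, it remains a hypothesis.
- We do not treat nonlinear models, large steps, weight decay or averaged iterates. Rules whose memory does not fade, such as AdaGrad, lie outside Assumption 3.1.

### A.2 Averaging the memory

Throughout this appendix Assumption 3.1 holds, with $q=1/2$ for memoryless rules. Write $\bar\eta=\max_k\eta_k$, and set $g_i=0$ and $\eta_i=0$ for $i<0$. Let $\mathcal F_j$ contain everything drawn before step $j$. For $p\ge1$ and $j=k-p+1$, define
$$D_{k,p}=U(g_k,\dots,g_j,0,\dots)-U(g_k,\dots,g_{j+1},0,\dots),\qquad \tau_{k,p}=\eta_j+\dots+\eta_{k-1}.$$
Then $u_k=\sum_pD_{k,p}$. The $D_{k,p}$ are uniformly bounded, and $|D_{k,p}|\le Cq^p(1+|g_j|)$. Since $\rho'$ is bounded,
$$\mathbb E\big[|D_{k,p}|^2\mid\mathcal F_j\big]\le Cq^{2p}.\tag{1}$$
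This remains true given the groups of the samples, and when the parameter is frozen.

Let $h_p(y)$ be the mean of $D_{k,p}$ for $p$ majority batches with the error frozen at $y$. Thus $h=\sum_ph_p$.

**Lemma A.1.** *We have $h_p(0)=0$, and $h_p$ and its first two derivatives are bounded by $Cpq^p$. For $j=k-p+1\ge0$,*
$$\big|\mathbb E[D_{k,p}\mid\mathcal F_j]-h_p(y_j)\big|\le Cpq^p(\psi+\tau_{k,p}).\tag{2}$$

*Proof.* At $y=0$ the gradients are symmetric and $U$ is odd, so $h_p(0)=0$.

The variable $D=D_{k,p}$ is a bounded function of $Bp$ pairs $(x_i,r_i)$. Their law at $y$ has density $\exp\sum_i(r_i\langle x_i,y\rangle-\langle x_i,y\rangle^2/2)$ with respect to their law at $0$. With $\xi=\sum_i(r_i-\langle x_i,y\rangle)x_i$, the first two derivatives of $h_p$ are
$$\mathbb E_y[D\xi^\top]\qquad\text{and}\qquad\mathbb E_y\Big[D\otimes\Big(\xi\xi^\top-\sum_ix_ix_i^\top\Big)\Big].\tag{3}$$
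We have $\mathbb E_y|\xi|^4\le Cp^2$ uniformly in $y$. Cauchy–Schwarz and (1) give the bounds.

For (2), condition on $\mathcal F_j$. A minority sample occurs in steps $j,\dots,k$ with probability at most $Bp\psi$. By (1), conditioning on its absence changes the mean of $D$ by at most $Cp\psi q^p$.

Let $P$ be the resulting law of the pairs, and $P'$ their law with the error frozen at $y_j$. Since $|y_i-y_j|\le C\tau_{k,p}$ for $j\le i\le k$, the chain rule gives $\mathrm{KL}(P\|P')\le Cp\tau_{k,p}^2$. The squared Hellinger distance is at most the KL divergence. Cauchy–Schwarz therefore yields
$$|\mathbb E_PD-\mathbb E_{P'}D|\le\sqrt{\mathrm{KL}(P\|P')}\,\big(\|D\|_{L^2(P)}+\|D\|_{L^2(P')}\big)\le C\sqrt p\,q^p\tau_{k,p}.\qquad\square$$

Let $A:S\to\mathbb R^d$ be the derivative of $h$ at $0$. The lemma gives
$$|h(y)-Ay|\le C|y|^2 .\tag{4}$$
Fix $q_1\in(q,1)$ and set $b_k=\psi+\sum_{i\le k}q_1^{k-i}\eta_i$. For a fixed $C_1$ and small $\bar\eta$, exchanging sums gives
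$$\sum_ppq^p\exp(C_1\tau_{k,p})(\psi+\tau_{k,p})\le Cb_k .\tag{5}$$
If $\sum_{k=n}^{T-1}\eta_k^2\le a$, Cauchy–Schwarz gives
$$\sum_{k=n}^{T-1}\eta_kb_k\le\psi\sqrt{aT}+C(a+\bar\eta^2),\tag{6}$$
where $\bar\eta^2$ accounts for the indices $i<n$.

**Lemma A.2 (The majority stays fitted).** *Under Assumption 3.2, for small $\psi$ and $\bar\eta$, and all $k$ and $n<T$,*
$$\mathbb E|y_k|^2\le C(\psi+\bar\eta),\qquad\sum_{k=n}^{T-1}\eta_k\mathbb E|y_k|^2\le C\Big(\psi+\bar\eta+\sum_{k=n}^{T-1}\eta_kb_k\Big).$$

*Proof.* Let $V=\exp(R_1)-1$. Then
$$V\ge c|y|^2,\qquad|\nabla V|+|\nabla^2V|\le C(V+1),\qquad\langle\nabla V,h\rangle\ge cV.$$
Also, $V+1$ changes by a factor at most $\exp(Ct)$ over a distance $t$. Put $V_k=\mathbb EV(y_k)$. We claim that
$$\big|\mathbb E\langle\nabla V(y_k),D_{k,p}-h_p(y_k)\rangle\big|\le Cpq^p\exp(C\tau_{k,p})(\psi+\tau_{k,p})(V_k+1).$$
For $p\le k+1$, replace $y_k$ by $y_j$ in both $\nabla V$ and $h_p$. By (1) and Lemma A.1, this costs at most $Cpq^p\tau_{k,p}\exp(C\tau_{k,p})(V_j+1)$. Then condition on $\mathcal F_j$, apply (2), and compare $V_j+1$ with $V_k+1$.

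For $p>k+1$, we have $D_{k,p}=0$. Since $y_0=0$, we also have $|h_p(y_k)|\le Cpq^p|y_k|\le Cpq^p\tau_{k,p}$. This proves the claim.

Sum over $p$ using (5). Taylor's formula and $\eta_k\le b_k$ give
$$V_{k+1}\le V_k-c\eta_kV_k+C\eta_kb_k(V_k+1).$$
As $b_k\le C(\psi+\bar\eta)$ is small, $V_{k+1}\le(1-c\eta_k)V_k+C\eta_kb_k$ with a new $c$. Induction from $V_0=0$ gives $V_k\le C(\psi+\bar\eta)$. Summing the recursion from $n$ to $T-1$ gives the second bound. $\square$

### A.3 Memory cannot cancel a leak

Let $(g_k^\circ)_{k\in\mathbb Z}$ be independent copies of $g^\circ$, and define $D^\circ_{k,p}$ from them. For $\ell\in\mathbb R^d$, set $f_k=\sum_p\langle\ell,D^\circ_{k,p}\rangle$. This sequence is stationary and centered. By (1), $|\mathbb Ef_0f_k|\le Cq^{|k|}$, so
$$\mathbb E\Big(\sum_k\eta_kf_k\Big)^2\le C\sum_k\eta_k^2.\tag{7}$$
The reverse bound uses three classical ideas: the martingale decomposition of Gordin (1969), Livšic's periodic-orbit obstruction, and Wiener's argument for nonnegative Fourier coefficients.

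**Lemma A.3.** *Suppose that $\ell$ is not orthogonal to $W$. Then every finite nonnegative sequence satisfies*
$$\mathbb E\Big(\sum_k\eta_kf_k\Big)^2\ge c\sum_k\eta_k^2 .$$
*If $\bar\eta\to0$ and $\sum\eta_k^2\to a>0$, then along a subsequence $\sum\eta_kf_k$ converges in law to a centered Gaussian of variance at least $ca$.*

*Proof.* The spectral density $\varphi(\omega)=\sum_k\mathbb E[f_0f_k]\exp(ik\omega)$ is continuous and nonnegative.

**a) We show that $\varphi(0)>0$.** For a memoryless rule, $\varphi=\mathbb E\langle\ell,F(g^\circ)\rangle^2>0$.

Otherwise, let $\mathcal G_k=\sigma(g_i^\circ:i\le k)$ and $\chi_k=\sum_{j\ge1}\mathbb E[f_{k+j}\mid\mathcal G_k]$. Replacing the gradients up to time $k$ by zero turns $f_{k+j}$ into a centered variable independent of $\mathcal G_k$. Hence
$$|\chi_k|\le C\sum_{i\ge0}q^i|g^\circ_{k-i}| .$$
The variables $f_k+\chi_k-\chi_{k-1}$ are stationary martingale differences. Their variance equals $\lim_n\mathbb E(f_1+\dots+f_n)^2/n=\varphi(0)$. If $\varphi(0)=0$, then
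$$f_1+\dots+f_n=\chi_0-\chi_n\quad\text{almost surely.}$$
Choose $g$ in the support of $g^\circ$ with $\langle\ell,F(g)\rangle\ne0$. For $t\in(0,1)$, condition on the event that $|g_i^\circ-g|\le t$ for $1\le i\le n$. It has positive probability.

The conditional mean of the right side is bounded uniformly in $n$ and $t$. The conditional mean of $f_k$ is $\langle\ell,F(g)\rangle+O(t+q^k)$ for $1\le k\le n$. Taking $t$ small and then $n$ large gives a contradiction.

**b) Arbitrary schedules.** Choose $t\in(0,\pi)$ such that $\varphi\ge\varphi(0)/2$ on $[-t,t]$. The function $(1-|\omega|/t)_+$ has a nonnegative Fourier transform. Keeping only the diagonal terms in the double sum below gives
$$\mathbb E\Big(\sum_k\eta_kf_k\Big)^2\ge\frac{\varphi(0)}{4\pi}\sum_{k,l}\eta_k\eta_l\int\Big(1-\frac{|\omega|}t\Big)_+\exp(i(k-l)\omega)\,d\omega\ge\frac{\varphi(0)t}{4\pi}\sum_k\eta_k^2 .$$

**c) Gaussian limit.** Keep only the terms $p\le m$ in $f_k$. The weighted sum changes in $L^2$ by at most $C\sqrt a\sum_{p>m}\sqrt p\,q^p$.

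We use the following case of the theorem of Orey (1958). Consider a centered $m$-dependent triangular array, with $m$ fixed, whose entries tend uniformly to zero and whose variances have bounded sum. If the variance of the row sum has a positive limit, then the row sum converges to the centered Gaussian with that variance.

Along a diagonal subsequence, this applies to the truncated sums for every large $m$. Letting $m\to\infty$ concludes. $\square$

## B Proofs of Sections 3 and 4

### B.1 Proofs of Section 3

**Proof of Proposition 3.1.** Write $H=H_1$.

**a) Gaussian majority.** Fix $y\ne0$ in $S$. Put $|y|_H^2=\langle y,Hy\rangle$, $\sigma^2=1+|y|_H^2$ and $\kappa=\min(|y|_H,1)$. Gaussian integration by parts gives $\nabla R_1(y)=\mathbb P(|r|\le\Lambda)Hy$, and this probability is of order $1/\sigma$. It therefore suffices to prove
$$\langle Hy,h(y)\rangle\ge c\kappa|y|_H .\tag{8}$$

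Let $f$ be bounded, odd, and nonnegative on $\mathbb R_+$. For $t\sim N(\mu,v^2)$ with $\mu\ge0$, conditioning on $|t|$ gives $\mathbb Ef(t)=\mathbb E[f(|t|)\tanh(|t|\mu/v^2)]\ge0$. If also $f\ge c$ on $[t_0,\infty)$, then
$$\mathbb Ef(t)\ge c\tanh(t_0\mu/v^2)\,\mathbb P(t\ge t_0).$$
For a large enough constant $C_0$, it follows that
$$\mu\ge C_0\kappa\quad\text{and}\quad c/\sigma\le v\le C\qquad\Longrightarrow\qquad\mathbb Ef(t)\ge c'\kappa .\tag{9}$$
Indeed, $\mathbb P(t\ge t_0)$ is bounded below: $\mu\ge t_0$ when $|y|_H\ge1$, and $v$ is bounded below otherwise.

Given its residuals, a batch gradient has law $N(\alpha Hy,\gamma^2\Sigma)$, where
$$\alpha=\frac{\sum_i\rho'(r_i)r_i}{B\sigma^2}\ge0,\qquad\gamma^2=\frac{\sum_i\rho'(r_i)^2}{B^2}\le\Lambda^2,\qquad\Sigma=H-\frac{Hyy^\top H}{\sigma^2}.$$
Note that $H/\sigma^2\preceq\Sigma\preceq H$. Let $E$ be the event that the first residual of the newest batch exceeds $C_2\sigma$, for a large constant $C_2\ge\Lambda$. Its probability does not depend on $y$. On $E$, this batch has $\alpha\ge\Lambda C_2/(B\sigma)$ and $\gamma\ge\Lambda/B$.

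*Steepest descent and Muon.* The update is $F(m)$, where $m$ is the newest gradient or the momentum. The map $F$ is an odd selection of subgradients of an even, convex, Lipschitz function $\phi$ with $\phi(m)\ge c|m|$.

Write $m=t\nu+m^\perp$, with $\nu=Hy/|y|_H$ and $t=\langle m,y\rangle/|y|_H$. Condition on all residuals. Since $\Sigma y=Hy/\sigma^2$, the Gaussian vector $m^\perp$ is centered and independent of $t$. The function $f(t)=\mathbb E\langle\nu,F(t\nu+m^\perp)\rangle$ is odd. For $t>0$, convexity and symmetry give
$$tf(t)\ge\mathbb E\phi(t\nu+m^\perp)-\mathbb E\phi(m^\perp)\ge\max(0,ct-C).$$
The mean of $t$ is always nonnegative, and on $E$ its law satisfies the hypotheses of (9). This proves (8).

*Adam.* Consider a coordinate $i$ with $(Hy)_i\neq0$, and expand the numerator of $u_i$ over batches. Given all other batches, the term of one batch is an odd function of its $i$th gradient coordinate, nonnegative on $\mathbb R_+$. Its contribution to $\langle Hy,h(y)\rangle$ is therefore nonnegative.

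Keep only the newest batch and a coordinate maximizing $|(Hy)_i|$, so that $|(Hy)_i|\ge c|y|_H$. The older batches contribute to Adam's second moment a variable of bounded mean. After averaging over them, the odd function is at least $c$ on $[1,\infty)$. Applying (9) on $E$ proves (8).

**b) General majority.** Let $\bar g=\nabla R_1(y)$, so $|\bar g|\ge c\min(|y|,1)$. For a batch gradient $g$,
$$\langle\bar g,J(g)\rangle\ge\|\bar g\|_*-2\|g-\bar g\|_*,\qquad\mathbb E\|g-\bar g\|_*\le C/\sqrt B .$$
This proves the assumption for $|y|\ge C_0/\sqrt B$, when $C_0$ and then $B$ are large.

For the remaining $y$, take any sequence with $B\to\infty$ and $0<|y|\le C_0/\sqrt B$. After extraction, $\sqrt B\,y$ converges and $y/|y|\to\omega$. Then $\bar g/|y|$ tends to a positive multiple of $H\omega$. By (3),
$$\frac{\langle\bar g,h(y)\rangle}{\sqrt B\,|y|^2}=\int_0^1\mathbb E_{ty}\Big[\Big\langle\frac{\bar g}{|y|},J(\sqrt B\,g)\Big\rangle\Big\langle\frac\xi{\sqrt B},\frac y{|y|}\Big\rangle\Big]dt .$$
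It suffices to show that this has a positive limit.

For each $t$, the pair $(\sqrt B\,g,\langle\xi,y\rangle/(\sqrt B|y|))$ converges in law to a Gaussian pair $(X,\Xi)$. Here $\Xi$ is centered, $\operatorname{Cov}X$ is a positive multiple of $H$, and $\operatorname{Cov}(X,\Xi)$ is a positive multiple of $H\omega$. The function $\langle H\omega,J(\cdot)\rangle$ is bounded and almost everywhere continuous on $S$. Second moments are bounded, so the integrand converges boundedly to a positive multiple of $\mathbb E[\langle H\omega,J(X)\rangle\Xi]$.

Write $X=\alpha H\omega+X^\perp$, with $\alpha=\langle\omega,X\rangle/\langle\omega,H\omega\rangle$ independent of $X^\perp$. Then $\mathbb E[\Xi\mid X]$ is a positive multiple of $\alpha-\mathbb E\alpha$. By convexity of the dual norm, $\langle H\omega,J(X)\rangle$ is nondecreasing and nonconstant in $\alpha$. The limit is thus positive. $\square$

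**Proof of Proposition 3.2.**

**a) The criterion.** The support of $g^\circ$ contains a neighborhood of $0$ in $S$. This is clear for Gaussian features. If $B\ge s$, it contains all small combinations of a basis of $S$ taken from the support of the features.

For steepest descent, $W$ thus contains $J(g)$ for a dense set of $g$ in this neighborhood. For Adam and Muon, $t\mapsto F(tg)$ is analytic on $(0,\infty)$ and lies in $W$ for small $t$. So $W$ contains its limit at infinity, which is a steepest direction $J(g)$ for the corresponding norm.

In every case, for $w\in W^\perp$,
$$\|g+w\|_*\ge\langle g+w,J(g)\rangle=\|g\|_* .$$
By continuity and homogeneity, $\|g+w\|_*\ge\|g\|_*$ for all $g\in S$. In particular $S\cap W^\perp=\{0\}$. If $\dim W\le s$, then $\mathbb R^d=S\oplus W^\perp$, and the projection on $S$ along $W^\perp$ has norm one.

**b) Generic subspaces.** If $Q$ is a norm-one projection on $S$, then $Q^\top J(g)$ is a steepest direction for each $g\in S$. Call $g$ *regular* if its steepest direction is unique. Then
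$$S\text{ is 1-complemented}\ \Longrightarrow\ \dim\operatorname{span}\{J(g):g\in S\text{ regular}\}\le s.\tag{10}$$

For almost every $S$ with $s\ge2$, the coordinates are nonzero and pairwise nonproportional on $S$. The functions $\operatorname{sign}g_i$ then jump across distinct hyperplanes of $S$, so they are linearly independent. The regular sign vectors span $\mathbb R^d$, and (10) settles the $\ell_1$ case.

For the nuclear norm, generate $S$ by independent standard Gaussian matrices $G_1,\dots,G_s$. Full-rank matrices are regular. Each $J_i=J(G_i)$ is uniform among matrices with orthonormal columns.

This law gives no mass to a proper linear subspace. Indeed, each component of its support is an orbit of $SO(n_1)$, hence a connected analytic manifold. This orbit spans all matrices, because $SO(n_1)$ spans $\mathbb R^{n_1\times n_1}$ for $n_1\ge3$.

Suppose $\alpha J_1+\beta J_2$ has orthonormal columns and $\alpha\beta\ne0$. Then the first columns of $J_1,J_2$ have the same inner product as their second columns, which has probability zero. Also $J(G_1+G_2)\ne\pm J_i$ almost surely for $i=1,2$, since $G_1+G_2$ has a density given $G_i$. Thus $J_1,J_2,J(G_1+G_2)$ are linearly independent. Each of $J_3,\dots,J_s$ almost surely adds one dimension. The total is $s+1$, and (10) concludes. $\square$

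### B.2 Proof of Theorem 4.1

Fix a small $a>0$ and set $\varepsilon=a^{3/4}$. Consider any sequence of runs with $\psi\to0$, $\bar\eta\to0$ and $\psi^2T\to0$. We prove
$$\limsup\mathbb P(|e_T|\le\varepsilon)\le Ca^{1/4},\tag{11}$$
with $C$ independent of $a$. Choosing $a$ with $Ca^{1/4}<\delta$ then gives the theorem by contradiction. We may pass to subsequences freely.

Let $n\ge0$ be the least index with $\sum_{k=n}^{T-1}\eta_k^2\le a$. All sums over $k$ below run over $n\le k<T$.

**a) A slow coordinate.** Let $\ell\perp A(S)$. At each step $k\ge n$, conditionally on the past, couple the actual batch of pairs $(x_i,r_i)$ maximally with a majority batch at $\theta_\star$. Include these auxiliary batches in the filtration, which leaves (2) unchanged.

The auxiliary batches are independent, identically distributed, and independent of $\mathcal F_n$. By Pinsker's inequality, the two batches at step $k$ differ with conditional probability at most $C(\psi+|y_k|)$. Define $D^\circ_{k,p}$ from the auxiliary batches and set
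$$N=\sum_k\eta_k\sum_{p\le k-n+1}\langle\ell,D^\circ_{k,p}\rangle .$$
Then $N$ is independent of $\mathcal F_n$. By (1), it is within $C\bar\eta$ in $L^2$ of the stationary sum $\sum\eta_kf_k$ of Section A.3. We claim that
$$\mathbb E\big|\langle\ell,e_T\rangle-\langle\ell,e_n\rangle+N\big|\le Ca+o(1).\tag{12}$$

We have $e_n-e_T=\sum_k\eta_k\sum_pD_{k,p}$. By (1), the terms with $p>k-n+1$ contribute $O(\bar\eta)$ in $L^1$. For the other terms, put $X_{k,p}=\langle\ell,D_{k,p}-D^\circ_{k,p}\rangle$ and $\bar X_{k,p}=\mathbb E[X_{k,p}\mid\mathcal F_{k-p+1}]$. By (1), the coupling and Lemma A.2,
$$\mathbb EX_{k,p}^2\le C\min\big(q^{2p},\,p\sqrt{\psi+\bar\eta}\big).$$
For fixed $p$, the variables $X_{k,p}-\bar X_{k,p}$ are orthogonal when their indices $k$ differ by at least $p$. Hence, by dominated convergence in $p$,
$$\Big\|\sum_{k,p}\eta_k(X_{k,p}-\bar X_{k,p})\Big\|_{L^2}\le\sum_p\sqrt{2pa}\,\sup_k\|X_{k,p}\|_{L^2}=o(1).$$

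Each $D^\circ_{k,p}$ has conditional mean zero. Lemma A.1 and (5) give
$$\sum_{p\le k-n+1}\bar X_{k,p}=\langle\ell,h(y_k)\rangle+O(b_k+q_1^{k-n}).$$
Since $\ell\perp A(S)$, (4) gives $|\langle\ell,h(y_k)\rangle|\le C|y_k|^2$. By Lemma A.2 and (6),
$$\sum_k\eta_k\big(\mathbb E|y_k|^2+b_k+q_1^{k-n}\big)\le C\big(a+\psi+\bar\eta+\psi\sqrt{aT}\big)=Ca+o(1).$$
This proves (12).

**b) The case $n=0$.** Linearizing Assumption 3.2 gives $\langle H_1y,Ay\rangle>0$ for nonzero $y\in S$. Hence $A(S)\cap K=\{0\}$, and there is $\ell\perp A(S)$ with $\langle\ell,e_0\rangle=1$. By (7) and (12),
$$\mathbb E|\langle\ell,e_T\rangle-1|\le C\sqrt a+o(1).$$
For small $a$ we have $\varepsilon|\ell|\le1/2$, and Markov's inequality gives (11).

**c) The case $n>0$.** Minimality of $n$ gives $\sum_k\eta_k^2\to a$. Since $\dim W>s\ge\dim A(S)$, some unit vector $\ell\perp A(S)$ is not orthogonal to $W$. By Lemma A.3, we may assume that $N$ converges to a Gaussian of variance at least $ca$. The distribution functions then converge uniformly.

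Using (12), Markov's inequality and the independence of $N$ from $e_n$,
$$\mathbb P(|e_T|\le\varepsilon)\le\frac{Ca+o(1)}\varepsilon+\sup_{t\in\mathbb R}\mathbb P(|N-t|\le2\varepsilon)\le\frac{Ca}\varepsilon+\frac{C\varepsilon}{\sqrt a}+o(1).$$
With $\varepsilon=a^{3/4}$, this is (11). $\square$

### B.3 Proof of Theorem 4.2

A linear change of variables reduces cases 1 and 2 to the identity preconditioner and the standard norm. In case 2, the mean update on group $G$ is the gradient of
$$e\mapsto\mathbb E\big[\mathbf 1_{x\ne0}(|r|-|\zeta|)/|x|\ \big|\ G\big].$$
This function has the same convexity, growth and derivative bounds as $R_G$. The proof of case 1 therefore covers case 2.

**a) The majority.** In every case the mean update is $(1-\psi)h(y)+\psi h^{0}(e)$, where the minority mean $h^{0}$ is bounded and $h$ satisfies Assumption 3.2. The updates are uniformly sub-Gaussian.

The function $V=\exp(R_1)-1$ satisfies $|\nabla V|\le C(\sqrt V+V)$. Its conditional mean increment is at most
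$$-c\eta V+C\eta\psi(\sqrt V+V)+C\eta^2(V+1).$$
For small $\eta$ and $\psi$, Young's inequality and induction give
$$\mathbb E|y_k|^2\le C(\eta+\psi^2).\tag{13}$$

**b) The minority.** In each case we find $Z\ge0$ such that $e$ is small whenever $Z$ and $y$ are, and
$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k-c\eta\psi\min(Z_k,1)+\eta\psi\Delta_k,\qquad\Delta_k\ge0.\tag{14}$$

*Case 1.* Take $Z=|e-y|^2$. Only minority samples move $e-y$. Convexity and the Lipschitz bound give
$$\langle e-y,\nabla R_0(e)\rangle\ge R_0(e)-R_0(y)\ge c\min(Z,1)-C|y| .$$
So (14) holds with $\Delta_k=C(|y_k|+\eta)$.

*Case 3.* Take $Z=\langle e,H_0e\rangle$. Majority updates lie in $\operatorname{range}Q^\top=\ker H_0$ and leave $Z$ unchanged. Inequality (8), applied to the minority, gives (14) with $\Delta_k=C\eta$.

*Case 4.* If $z$ is a coordinate vector, majority gradients vanish in that coordinate. The choice $\operatorname{sign}0=0$ then puts us in case 3. Otherwise all $(H_1)_{ii}$ are positive. With $\sigma^2=1+\langle y,H_1y\rangle$, the Gaussian arcsine formula gives
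$$h(y)_i=\frac2\pi\arcsin\frac{(H_1y)_i}{\sigma\sqrt{(H_1)_{ii}}},\qquad h^0(e)=\frac2\pi\arctan\langle z,e\rangle\;J(z).$$
Take $\ell_i$ proportional to $\sqrt{(H_1)_{ii}}\,z_i$, with $\langle\ell,z\rangle=1$. Then $\langle\ell,h(y)\rangle=O(|y|^2)$ and $\langle\ell,J(z)\rangle>0$. Also $\langle z,e\rangle=\langle\ell,e\rangle+O(|y|)$. Hence $Z=\sqrt{1+\langle\ell,e\rangle^2}-1$ satisfies (14) with
$$\Delta_k=C\big(|y_k|+(|y_k|^2+\eta)/\psi\big).$$

**c) Conclusion.** Fix a large $\tau$. By (13), we can ensure $\mathbb E\Delta_k\le\tau^{-2}$ for small $\psi$. Take $\eta$ to be a small constant in cases 1–3, and a small constant times $\psi$ in case 4.

Set $T=\lceil\tau/(\eta\psi)\rceil$. Summing (14) gives an index $k<T$ with $\mathbb E\min(Z_k,1)\le C/\tau$. The function $\min(\cdot,1)$ is concave, nondecreasing and 1-Lipschitz. By Jensen's inequality and (14), its expectation grows by at most $\eta\psi\tau^{-2}$ per step. Thus $\mathbb E\min(Z_T,1)\le C/\tau$. Together with (13), this makes $\mathbb P(|e_T|>\varepsilon)$ as small as desired. $\square$

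### B.4 Proofs of Theorem 4.3 and Corollary 4.4

**Proof of Theorem 4.3.** Suppose that some line or plane $S$ has $\dim\operatorname{span}F(S)>\dim S$. By continuity, nearby subspaces share this property, and Theorem 4.1 gives (b).

Otherwise $F$ induces a continuous map $f$ of projective space that sends lines into lines. We show that $f$ is injective.

Suppose that $f(p_1)=f(p_2)$ with $p_1\ne p_2$. Restrict $F$ to a three-dimensional subspace containing $p_1$ and $p_2$, and project its values orthogonally on that subspace. Continuity, collinearity and $\langle g,F(g)\rangle>0$ are preserved. We may thus work in the projective plane. Since $f(p)$ is never orthogonal to $p$, the image of $f$ lies in no line.

By continuity, there is a point $p_3$ off the line $p_1p_2$ with $f(p_3)\ne f(p_1)$. Both $p_1p_3$ and $p_2p_3$ map into the line $\Gamma$ through $f(p_1)$ and $f(p_3)$. The set $O=\{p:f(p)\notin\Gamma\}$ is open and nonempty.

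Take $p\ne p_3$ on $p_1p_3$. Join it to a point of $O$ by a line, which meets $p_2p_3$ at a point $p'$. Then $f(p)=f(p')$, since otherwise this line would map into $\Gamma$. The lines joining $p'$ to nearby points of $p_1p_3$ still meet $O$, so these points also have image $f(p')$.

Thus $f$ is locally constant on the connected set $p_1p_3\setminus\{p_3\}$. By continuity $f(p_3)=f(p_1)$, a contradiction.

By compactness and invariance of domain, the injective map $f$ is bijective and sends lines onto lines. The fundamental theorem of projective geometry states that, for $d\ge3$, such a map of real projective space is induced by an invertible matrix $M$. Hence $F(g)=\gamma(g)Mg$. The factor $\gamma$ is continuous and nonzero on $\mathbb R^d\setminus\{0\}$, so we may take it positive. This is (a).

For norms, we use the theorem of Kakutani (1939): a real normed space of dimension at least three in which every plane is 1-complemented is Euclidean. If $\|\cdot\|$ is not Euclidean, some plane is therefore not 1-complemented for $\|\cdot\|_*$. Such planes form an open set, by compactness of the set of norm-one projections. Proposition 3.2 and Theorem 4.1 give (b). $\square$

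**Proof of Corollary 4.4.** Deleting the entry $(1,1)$ has norm one for $\ell_1$. The projection $\Theta\mapsto\Theta(I-vv^\top)$ has norm one for the nuclear norm. Case 3 of Theorem 4.2 gives both upper bounds.

Let $S=\{\Theta_{11}=0\}$, and let $O$ be an orthogonal matrix whose first row is not parallel to the first coordinate vector. There is a positive definite $P$ whose first column is orthogonal to that row. Then $OP\in S$ and $J(OP)=O$. These matrices $O$ span $\mathbb R^{n\times n}$. By (10), $S$ is not 1-complemented for the nuclear norm.

Let $S=\{\Theta v=0\}$. Every nonzero element of $K=\{wv^\top:w\in\mathbb R^n\}$ has at least three nonzero entries. The coordinates are thus nonzero and pairwise nonproportional on $S$. As in the proof of Proposition 3.2, $S$ is not 1-complemented for $\ell_1$.

Propositions 3.1 and 3.2 and Theorem 4.1 give both lower bounds. $\square$
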